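# Closed-Form Causal Discovery with Latent Confounders: Existence and Length of Cumulant Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulas in higher-order cumulants are an attractive substitute for overcomplete independent component analysis (OICA) in causal discovery with latent confounders, but they have been found one structure at a time. We determine how far this approach can go. In a linear non-Gaussian model with arbitrary latent structure and cycles, a total effect has a closed form exactly when a permutation group read from the graph is solvable. In particular, every identifiable total effect has an explicit rational formula. Our main result is that such formulas cannot always be short. In an acyclic model with one instrument and $d$ treatments, every closed form for an identifiable effect, and every closed-form test of one edge, has length $2^{\Omega(d)}$. The bound is unconditional and allows cumulants of all orders, determinants and arbitrarily nested radicals. For canonical models with $m$ variables and at most $d$ children per variable, we construct formulas of length $m^{O(d)}$ whenever any exist. For $2\le d\le\sqrt m$, this is optimal up to the constant in the exponent.

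## 1. Introduction

Latent confounders are common in observational studies, and they obscure both the direction and the size of causal effects. In linear models with non-Gaussian noise, much of this information survives in the mixing matrix (Hoyer et al., 2008). In this paper, we ask when it can be extracted by a formula, and how long the formula has to be.

Cai et al. (2023) proposed replacing iterative OICA by closed forms. If $X_1$ and $X_2$ share a single latent component, the ratio of its two coefficients is $cum(X_1,X_1,X_1,X_2)/cum(X_1,X_1,X_2,X_2)$. They built a discovery algorithm on this identity under purity assumptions. Further structures were treated by Kivva et al. (2023) and Chen et al. (2024). Schkoda et al. (2024) obtained effects as roots of polynomials in cumulants, an approach continued by Tramontano et al. (2025) and Cai and Hara (2026). A separate literature studies what the distribution determines (Tramontano et al., 2024; Dai et al., 2026; Boushehrian et al., 2026). For covariance-based identification, formulas can be sought by computer algebra (García-Puente et al., 2010; Hollering et al., 2026). To our knowledge, these works neither characterize the graphs that admit cumulant closed forms nor bound their length from below.

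Cumulants do not change when the independent components are relabeled. We show that the relabelings which respect the causal graph form the Galois group of the mixing matrix over the cumulants. This settles the existence question, much as Galois groups do for enumerative problems in geometry (Harris, 1979).

The harder question is length. Take one instrument, $d$ treatments and one outcome, and let each treatment share four confounders with the outcome. The effects are identifiable and have rational formulas. We prove that every closed form for them has at least $5^{(d-1)/4}/25$ symbols. So does every closed-form constraint that tests whether the instrument directly affects the outcome. Hence no collection of short cumulant identities is complete for estimation or for discovery, even in acyclic models with independent confounders. Counting degrees gives such a bound for rational formulas, but it fails for nested radicals, which can have exponentially many branches. We handle them with a Bertini-type lemma whose conclusion does not deteriorate with the number of branches.

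Section 2 treats OICA. Section 3 gives the graphical condition and constructs the formulas. Section 4 presents the lower bound. Section 5 discusses limitations and Section 6 concludes. Proofs are in Appendix A.

## 2. Closed-Form Solution to OICA in General Cases

Consider the model
$$\mathbf X=\mathbf A\mathbf S,$$
where $\mathbf X\in\mathbb R^p$ and $\mathbf S$ has $m\ge2$ independent non-Gaussian components. The entries of $\mathbf A$ are real rational functions of free parameters $b$. Its columns $a_1,\dots,a_m$ are generically nonzero and pairwise non-proportional.

Fix a real linear form $\ell$ that vanishes identically on no column, and put $\bar a_v=a_v/\ell(a_v)$. Let $\kappa_{v,k}$ be the $k$-th cumulant of $\ell(a_v)S_v$. Then
$$cum(X_{i_1},\dots,X_{i_k})=\sum_v\kappa_{v,k}\,\bar a_{i_1v}\cdots\bar a_{i_kv}.\tag{1}$$
All statements are generic: we treat $b$ and the $\kappa_{v,k}$, $k\ge2$, as indeterminates. A *mixing quantity* is a real rational function of the $\bar a_v$.

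**Definition 2.1 (Closed form).** A *closed form* is a finite expression built from complex constants and cumulants of the observed variables by $+,-,\times,\div$, determinants and $q$-th roots. It *represents* $\theta$ if, for some choice of the roots in an algebraic closure of $\mathbb C(b,\kappa)$, it equals $\theta$ and involves no division by zero. It is *rational* if it contains no roots. Its *length* is its number of symbols when written out, where a cumulant of order $k$ counts as $k$ symbols.

The formula need not say which roots to choose. This makes our negative results stronger.

**Definition 2.2 (Symmetry group).** The group $\Gamma$ consists of the permutations $\sigma$ such that every polynomial relation satisfied by $(\bar a_1,\dots,\bar a_m)$ is also satisfied by $(\bar a_{\sigma1},\dots,\bar a_{\sigma m})$. It acts on mixing quantities by relabeling columns. We write $\Gamma_\theta$ for the permutation group that it induces on the orbit of $\theta$.

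We use a standard device from tensor decomposition (Brachat et al., 2010). Let $r$ be such that the tensors $a_v^{\otimes r}$ are linearly independent. The value $r=m-1$ always works, because a product of $m-1$ linear forms can vanish on all columns but one. Choose monomials $g_1,\dots,g_m$ of degree $r$ such that $U=(g_j(\bar a_v))_{v,j}$ is invertible. For $k\ge2r+1$, set
$$N_0=U^\top\operatorname{diag}(\kappa_{v,k})\,U,\qquad N_i=U^\top\operatorname{diag}(\kappa_{v,k}\bar a_{iv})\,U.$$
Since $\ell(\bar a_v)=1$, Eq. (1) shows that their entries are linear combinations of cumulants of order $k$. The commuting matrices
$$M_i=N_0^{-1}N_i=U^{-1}\operatorname{diag}(\bar a_{i1},\dots,\bar a_{im})\,U\tag{2}$$
therefore have rational closed forms. They contain the columns without their labels.

**Theorem 2.3.** *A mixing quantity $\theta$ has a closed form if and only if $\Gamma_\theta$ is solvable. It has a rational closed form if and only if $\Gamma_\theta$ is trivial. In both cases, cumulants of any single order $k\ge2r+1$ suffice.*

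## 3. Estimation of Latent-Variable Models in Closed Form

We now read $\Gamma$ from a causal graph, first in general and then for the canonical model.

### 3.1. Latent-Variable Models

Let $\mathcal G$ be a directed graph without self-loops on a set $V$ of $m$ variables, of which $X\subseteq V$ are observed. The model is $\mathbf V=\mathbf B\mathbf V+\mathbf S$, where $\mathbf B_{wu}$ is a free parameter if $u\to w$ and is zero otherwise. Cycles are allowed, and latent variables may have any parents. The matrix $\mathbf A$ consists of the observed rows of $(\mathbf I-\mathbf B)^{-1}$.

**Assumption 3.1 (Irreducibility).** The columns of $\mathbf A$ are generically nonzero and pairwise non-proportional.

This only removes redundant latent variables: every graph can be reduced to a distributionally equivalent irreducible one (Dai et al., 2026). We assume it throughout.

For observed $x$ and $y$, the total effect of an intervention on $x$ upon $y$ is the mixing quantity $\bar a_{yx}/\bar a_{xx}$. A quantity is *identifiable* if, for generic $b$, it takes the same value in all models on $\mathcal G$ with the same observed distribution.

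### 3.2. Solvability Condition

Give each observed $x$ a new child $x'$. Let $X'$ be the set of these nodes and put $E=V\cup X'$. For $F\subseteq E$, let $\operatorname{rk}F$ be the largest number of vertex-disjoint directed paths from $F$ to $X'$. The *closure* $\bar F$ consists of the nodes whose addition to $F$ does not increase this number. For $u\in V$, let $F_u$ consist of $u$ and its children in the enlarged graph.

**Proposition 3.2.** *For a permutation $\sigma$ of $V$, extended by the identity on $X'$, the following are equivalent: (a) $\sigma\in\Gamma$; (b) $\sigma$ preserves $\operatorname{rk}$; (c) $\sigma$ preserves the multiset $\{\bar F_u:u\in V\}$.*

This is a labeled form of the path-rank criterion of Dai et al. (2026), combined with Mason's (1972) theory of strict gammoids. Together with Theorem 2.3, it decides the existence of a closed form for every graph.

The formulas can also be written down. Let $f$ be a polynomial in $m$ vector variables $w_v\in\mathbb R^p$. Define $\langle f\rangle$ by replacing each monomial $\prod_v w_v^{\alpha_v}$ with $\prod_v\operatorname{tr}(M_1^{\alpha_{v1}}\cdots M_p^{\alpha_{vp}})$. Let $\Phi$ be the product of the squares of those minors of $(w_1,\dots,w_m)$ that are generically nonzero for $\mathbf A$.

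**Theorem 3.3.** *For every polynomial $f$,*
$$\frac{\langle\Phi f\rangle}{\langle\Phi\rangle}=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}f(\bar a_{\sigma1},\dots,\bar a_{\sigma m}).\tag{3}$$
*A mixing quantity $\theta=f(\bar a)/g(\bar a)$ is identifiable if and only if it has a rational closed form. In that case*
$$\theta=\langle\Phi fg\rangle/\langle\Phi g^2\rangle.$$

**Example 1.** Let $H$ be an undirected graph of minimum degree at least two. Observe $X_1,X_2,X_3$, with $X_1\to\{X_2,X_3\}$. Identify one vertex of $H$ with $X_1$, and make every other vertex a latent parent of all three observed variables. For each edge of $H$, add a latent parent of its two endpoints.

The vertices give generic points of the projective plane, and each edge gives a generic point on the line through its endpoints. The closures $\bar F_u$ are therefore $E$, $\{X_2,X_2'\}$, $\{X_3,X_3'\}$ and one triple per edge. Hence $\Gamma\cong\operatorname{Aut}(H)$, and distinct vertices give distinct candidates for the effect of $X_1$ on $X_2$. If $H$ is a cycle of any length, the effect has a closed form, because dihedral groups are solvable. If $H$ is the Petersen graph, it has none.

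### 3.3. From General Graphs to Canonical lvLiNGAM

In the canonical latent-variable linear non-Gaussian acyclic model (lvLiNGAM), the graph is acyclic and each latent variable has no parents and at least two children. For observed $u$, put $P_u=\{u\}$ and $J_u=\{u\}\cup ch(u)$. For latent $u$, put $P_u=J_u=ch(u)$. Here children are taken in $\mathcal G$.

**Definition 3.4 (Twins).** Variables $v$ and $w$ are *twins* if $P_v\subseteq J_u\iff P_w\subseteq J_u$ for every $u\in V$.

For one observed and one latent variable, this corresponds to the column-swapping condition of Tramontano et al. (2024).

**Theorem 3.5.** *In a canonical lvLiNGAM, $\Gamma$ is the product of the symmetric groups of the twin classes. Moreover:*

1. *The column $\bar a_v$ has a closed form if and only if the class of $v$ has at most four members.*
2. *A total effect of $x$ has a closed form if and only if it is identifiable or the class of $x$ has at most four members.*
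3. *If every variable has at most $d\ge1$ children, these closed forms can be chosen of length $m^{O(d)}$.*

No purity or three-children assumption is needed.

**Example 2.** Let $X_1\to X_2$ have $n$ confounders. They are all twins of $X_1$, so the effect has a closed form exactly when $n\le3$. Schkoda et al. (2024) express it as a root of a polynomial of degree $n+1$. For $n\ge4$, no use of further cumulants turns this into a formula in radicals.

## 4. Complexity Analysis

We now show that the exponent $d$ in Theorem 3.5 is unavoidable. Let $\mathcal G_{c,d}$ have observed variables $I,T_1,\dots,T_d,Y$, latent variables $L_{ij}$ for $1\le i\le d$ and $2\le j\le c$, and edges
$$I\to T_i\to Y,\qquad T_i\leftarrow L_{ij}\to Y.$$
This is the underspecified instrument model of Tramontano et al. (2024; 2025), who proved that its treatment effects are identifiable. It has $cd+2$ variables. Let $\mathcal G^+_{c,d}$ have the additional edge $I\to Y$.

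A *closed-form test* of this edge is a closed form that represents $0$ under $\mathcal G_{c,d}$ but not under $\mathcal G^+_{c,d}$.

**Theorem 4.1 (Main theorem).** *Let $c,d\ge2$, and let $\theta$ be the effect of $T_1$ on $Y$ in $\mathcal G_{c,d}$.*

1. *A rational closed form for $\theta$ and a rational closed-form test exist in cumulants of order $2c+1$.*
2. *Every rational closed form for $\theta$, and every rational closed-form test, has length at least $c^{d-1}-1$.*
3. *If $c\ge5$, every closed form for $\theta$, and every closed-form test, has length at least $c^{(d-1)/4}/25$.*

*Parts 2 and 3 allow cumulants of all orders.*

The condition $c\ge5$ is sharp. The margin $(I,T_1,Y)$ follows $\mathcal G^+_{c,1}$, so for $c\le4$ Theorem 3.5 represents $\theta$ with length independent of $d$. That formula leaves the choice of root open.

Taking $c=\lfloor(m-2)/d\rfloor$ shows that the worst-case length in Theorem 3.5 is $m^{\Theta(d)}$ for large $m$ and $2\le d\le\sqrt m$.

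For discovery, the theorem says that every identity of subexponential length that holds without the edge also holds with it. This covers rank constraints on cumulant matrices of polynomial size and order. It also covers the vanishing cross-cumulants implied by GIN (Xie et al., 2020) or the One-Latent-Component condition (Cai et al., 2023), whenever they can be written with polynomial length.

A recursive algorithm may reuse intermediate values, so it can be smaller than its written-out formula. For such algorithms we have a conditional bound. Shub and Smale (1995) conjectured that a nonzero univariate polynomial computed from $1$ and its variable by $n$ ring operations has at most $n^{O(1)}$ integer roots.

**Proposition 4.2.** *Suppose a straight-line program computes $\theta$ in $\mathcal G_{2,d}$ by $t$ arithmetic operations from the constant $1$ and cumulants of order at most $t$. If the Shub–Smale conjecture holds, then $t=2^{\Omega(d)}$.*

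## 5. Discussion

Our results concern population cumulants and generic parameters. We have not optimized the cumulant order or studied sampling error. The formula of Theorem 3.3 is universal but large, and the bound $m^{O(d)}$ is proved only for canonical models.

The lower bound concerns identities. It does not exclude finding polynomial roots numerically and then searching among their combinations. It shows that such a search cannot be replaced by a short formula.

## 6. Conclusion

We characterized the causal effects that have closed forms in higher-order cumulants and gave a formula for every identifiable total effect. We then proved that, for estimation and for edge testing alike, closed forms can require exponential length, even with nested radicals. An unconditional version of Proposition 4.2 remains open, as does a graph-by-graph description of the shortest formula.

## References

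Barth, W., Hulek, K., Peters, C., and Van de Ven, A. *Compact Complex Surfaces*. Springer, 2nd edition, 2004.

Berkowitz, S. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.*, 18, 1984.

Boushehrian, A., Salehkaleybar, S., and Kiyavash, N. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

Brachat, J., Comon, P., Mourrain, B., and Tsigaridas, E. Symmetric tensor decomposition. *Linear Algebra Appl.*, 433, 2010.

Cai, M. and Hara, H. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

Cai, R., Huang, Z., Chen, W., Hao, Z., and Zhang, K. Causal discovery with latent confounders based on higher-order cumulants. *ICML*, 2023.

Chen, W., Huang, Z., Cai, R., Hao, Z., and Zhang, K. Identification of causal structure with latent variables based on higher order cumulants. *AAAI*, 2024.

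Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026.

Dimca, A. Milnor numbers and multiplicities of dual varieties. *Rev. Roumaine Math. Pures Appl.*, 31, 1986.

Dvir, Z., Kopparty, S., Saraf, S., and Sudan, M. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 42, 2013.

García-Puente, L. D., Spielvogel, S., and Sullivant, S. Identifying causal effects with computer algebra. *UAI*, 2010.

Harris, J. Galois groups of enumerative problems. *Duke Math. J.*, 46, 1979.

Hollering, B., Misra, P., and Sturma, N. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 49, 2008.

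Kagan, A. M., Linnik, Y. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Kivva, Y., Salehkaleybar, S., and Kiyavash, N. A cross-moment approach for causal effect estimation. *NeurIPS*, 2023.

Lang, S. *Fundamentals of Diophantine Geometry*. Springer, 1983.

Mason, J. H. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*, 25, 1972.

Parusiński, A. Multiplicity of the dual variety. *Bull. London Math. Soc.*, 23, 1991.

Schkoda, D., Robeva, E., and Drton, M. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

Shub, M. and Smale, S. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.*, 81, 1995.

Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., and Kiyavash, N. Causal effect identification in LiNGAM models with latent confounders. *ICML*, 2024.

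Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., and Kiyavash, N. Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*, 2025.

Valiant, L. G. Completeness classes in algebra. *STOC*, 1979.

Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z., and Zhang, K. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.3

Let $\mathcal C$ be the field generated over $\mathbb C$ either by all observed cumulants or by those of order $k$. We show that $\mathcal C(\bar a)/\mathcal C$ is Galois with group $\Gamma$.

By Eq. (2), the $\bar a_v$ are the joint eigenvalues of matrices over $\mathcal C$. They are thus algebraic over $\mathcal C$, and every $\mathcal C$-embedding into an algebraic closure permutes them. So the extension is Galois. Its automorphisms preserve polynomial relations and hence lie in $\Gamma$.

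Conversely, each $\sigma\in\Gamma$ defines an automorphism of $\mathbb C(\bar a)$. The $\kappa_{v,j}$ are algebraically independent over this field, so we may extend it by $\kappa_{v,j}\mapsto\kappa_{\sigma v,j}$. By Eq. (1), the extension fixes $\mathcal C$.

The minimal polynomial of $\theta$ over $\mathcal C$ therefore has Galois group $\Gamma_\theta$. Galois' solvability criterion gives the first claim, and $\theta\in\mathcal C$ exactly when this group is trivial. ∎

### A.2. Proof of Proposition 3.2

Put $a_{x'}=e_x$. The generic rank of a submatrix of $(\mathbf I-\mathbf B)^{-1}$ is the largest number of vertex-disjoint paths from its column set to its row set (see Dai et al., 2026, Lemma 2). Hence $\operatorname{rk}F$ is the rank of $(a_e)_{e\in F}$. The identity $\mathbf A(\mathbf I-\mathbf B)=\mathbf I_{X,V}$ gives $m$ independent linear relations among these vectors, one supported on each $F_u$.

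We first show that every closed set $F=\bar F$ satisfies
$$|F|-\operatorname{rk}F=\#\{u:\bar F_u\subseteq F\}.\tag{4}$$
The relations give "$\ge$". By Menger's theorem, some set $Z$ of $\operatorname{rk}F$ nodes meets every path from $F$ to $X'$. Any node all of whose paths to $X'$ meet $Z$ lies in $F$, because $F$ is closed. If $u\in F\setminus Z$, then $u\notin X'$ and all children of $u$ have this property. Thus $\bar F_u\subseteq F$, which gives "$\le$".

(a)⇒(b). Vanishing minors are polynomial relations, and $\Gamma$ is a group.

(b)⇒(c). By Eq. (4) and induction on $|F|$, the function $\operatorname{rk}$ determines the number of $u$ with $\bar F_u=F$.

(c)⇒(a). Let $\mathcal Q$ be the space of real $E\times V$ matrices $R$ whose column $u$ is supported on $\bar F_u$. If the block $R_V$ of rows in $V$ is invertible, define $A(R)$ by $[A(R)\ \ \mathbf I]\,R=0$. The model relations at a generic $b$ form such a matrix $R_0$, with $A(R_0)=\mathbf A$.

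For $R\in\mathcal Q$ near $R_0$, any set $F$ of columns of $[A(R)\ \ \mathbf I]$ has rank exactly $\operatorname{rk}F$. The lower bound is semicontinuity. The upper bound holds because, by Eq. (4), $\bar F$ supports $|\bar F|-\operatorname{rk}F$ independent columns of $R$.

The space of relations supported on $F_u$ thus varies continuously with $R$, and it contains a vector close to column $u$ of $R_0$. These vectors form a matrix close to $R_0$ with the same zero pattern. Rescaling its columns and its rows in $V$ shows that $A(R)$ is a mixing matrix of $\mathcal G$ up to column scaling.

So the normalized columns of $A(R)$ satisfy every relation of the $\bar a_v$ on an open subset of $\mathcal Q$, and hence identically. By (c), permuting the rows of $R_0$ by $\sigma$, and its columns accordingly, gives another element of $\mathcal Q$. This permutes the columns of $\mathbf A$ by $\sigma$, so $\sigma\in\Gamma$. ∎

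### A.3. Proof of Theorem 3.3

By Eq. (2), $\langle f\rangle$ is the sum of $f(\bar a_{\sigma1},\dots,\bar a_{\sigma m})$ over all maps $\sigma:V\to V$. Suppose $\Phi$ is nonzero at such a tuple. Then $\sigma$ is injective, because any two columns have a nonzero $2\times2$ minor. It maps the finite set of nonzero minors into itself, hence onto itself. Therefore it preserves $\operatorname{rk}$ and lies in $\Gamma$. Since $\Gamma$ fixes $\Phi$, Eq. (3) follows.

If $\theta$ is $\Gamma$-invariant, Eq. (3) gives $\langle\Phi fg\rangle=\theta\langle\Phi g^2\rangle$. The last factor is a nonzero sum of real squares. By Theorem 2.3, it remains to show that identifiability is equivalent to invariance.

Suppose $\theta$ is invariant. If $\mathbf A'\mathbf S'$ has independent components $\mathbf S'$ and the same law as $\mathbf A\mathbf S$, then every column of $\mathbf A$ is proportional to a column of $\mathbf A'$ (Kagan et al., 1973, Theorem 10.3.1). Another model on $\mathcal G$ with the same law thus has normalized columns $(\bar a_{\sigma v})_v$ for a permutation $\sigma$. They satisfy the relations of the model, which for generic $b$ forces $\sigma\in\Gamma$. So $\theta$ is identifiable.

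For the converse, consider the relations among the $\bar a_v$ and $e_x$ that are supported on $F_u$. They form a vector space defined over $\mathbb R(\bar a)$. Choosing one relation for each $u$ gives a matrix $R$. It rescales to model parameters provided that $\det R_V$, the $R_{uu}$ and the $R_{x'x}$ are nonzero. Such a choice exists over $\mathbb R(b)$, hence over its infinite subfield $\mathbb R(\bar a)$.

We obtain parameters, rational in $\bar a$, with normalized columns $\bar a$. Applying $\sigma\in\Gamma$ gives real parameters with normalized columns $(\bar a_{\sigma v})_v$. With permuted and rescaled noises, they generate the same law. So an identifiable $\theta$ is invariant. ∎

### A.4. Proof of Theorem 3.5

*The group.* Order $X$ topologically, and call the first nonzero coordinate of a vector its *lead*. The vectors $a_x$, $x\in X$, form a basis, and $a_x$ has lead $x$. The set $\bar F_u$ spans the same space as $(a_x)_{x\in J_u}$. Hence $v\in\bar F_u$ exactly when $P_v\subseteq J_u$, and the leads in this space are exactly $J_u$.

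Call a tuple $(v_x)_{x\in J_u}$ *admissible* if each $a_{v_x}$ has lead $x$. Its closure $F$ has rank $|J_u|$, and the leads in its span are $J_u$. If $\bar F_w\subseteq F$, then $J_w\subseteq J_u$, and so $\bar F_w\subseteq\bar F_u$. Eq. (4) now gives
$$|F|\le|\bar F_u|,\quad\text{with equality only if }F=\bar F_u.\tag{5}$$
Elements of $\Gamma$ preserve leads and closures. By Eq. (5), they fix every $\bar F_u$. Conversely, a permutation fixing every $\bar F_u$ lies in $\Gamma$ by Proposition 3.2. This identifies $\Gamma$.

*Parts 1 and 2.* On a class of size $n$, the values of a coordinate, or of a ratio of two coordinates, are all equal or all distinct, by double transitivity. In the second case the induced group is $S_n$, which is solvable exactly when $n\le4$. The columns are distinct, so for $n\ge2$ some coordinate is in the second case. Theorems 2.3 and 3.3 give both parts.

*Part 3.* Take $r=m-1$ and $k=2r+1$. By Cramer's rule, the entries of the $M_i$ have length $m^{O(1)}$. For $j\le d+2$, encode a function $\varphi$ on $V^j$ by the matrix
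$$(U^{\otimes j})^{-1}\operatorname{diag}(\varphi)\,U^{\otimes j}.$$
Column coordinates are encoded by Kronecker products of the $M_i$ with identities. Sums, products and inverses of functions become matrix operations, and summing over an argument becomes a partial trace.

The indicator of $\varphi=0$ is also available. Write the characteristic polynomial of the encoding matrix as $t^e\chi(t)$ with $\chi(0)\ne0$, where $e$ depends only on the graph. The indicator is $\chi(\varphi)/\chi(0)$.

Entries of iterated matrix products and coefficients of characteristic polynomials are determinants of polynomial size in the input entries (Valiant, 1979; Berkowitz, 1984). So each operation above, applied to at most $m^{O(d)}$ functions, multiplies length by at most $m^{O(d)}$.

We now construct, in a bounded number of layers of these operations:

1. the indicator of admissibility, by zero tests on coordinates;
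2. the indicator that a column or unit vector lies in the span of an admissible tuple, by a zero test on a Gram determinant;
3. the size of the tuple's closure, by summation, and the indicator that this size is $|\bar F_u|$;
4. the indicator of $\bar F_u$, by averaging item 2 over the tuples that pass items 1 and 3, which is correct by Eq. (5);
5. the indicator of a twin class, as a product of these indicators and their complements.

Traces then give the power sums, over the class, of a coordinate or a ratio of coordinates. For a ratio, first replace the denominator by $1$ outside the class. If the values are all equal, take their mean. Otherwise solve an equation of degree at most four. The total length is $m^{O(d)}$. ∎

### A.5. A Uniform Bertini Lemma

Let $\mathcal K$ be an extension of degree $D$ of the function field of the complex projective plane. Call a line *split* if it is unramified in $\mathcal K$ and every place above it has residue degree at most $D/2$.

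**Lemma A.1.** *Let the curve above a general line have genus $g$, and write $2g-2=(\rho-2)D$. Some nonzero form on the dual plane has degree at most $6(\rho+1)^2D$ and vanishes to order at least $D/4$ at every split line.*

The ratio of degree to vanishing order is independent of $D$. The proof uses standard facts on surfaces (Barth et al., 2004). Step 3 follows the classical computation of multiplicities of dual varieties (Dimca, 1986; Parusiński, 1991).

*Proof.* Normalize the plane in $\mathcal K$ and take the minimal resolution $\pi:\Sigma\to\mathbb P^2$. Let $K$ be its canonical class and $H$ the pullback of a line. Then $H^2=D$, and adjunction gives $K\cdot H=(\rho-3)D$. By minimality, $K\cdot Z\ge0$ for every curve $Z$ contracted by $\pi$. We write $e$ for the topological Euler characteristic.

*Step 1: a bound on $e(\Sigma)$.* The ramification divisor is effective and has class $K+3H$, so $\rho\ge0$. We claim that it is nef. An irreducible curve $Z$ with $(K+3H)\cdot Z<0$ has $Z^2<0$, so $K\cdot Z\ge-1$ by adjunction. This forces $H\cdot Z=0$ and $K\cdot Z<0$, contradicting minimality. Hence $(K+3H)^2\ge0$, that is,
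$$-K^2\le(6\rho-9)D.$$
Restrict $K-tH$, for $t=0,1,\dots$, to a general curve of class $H$. The restriction has degree $(\rho-3-t)D$, so its sections have dimension at most $\max(0,\rho-2-t)D$. For large $t$, the class $K-tH$ has no sections. The restriction sequences give
$$h^0(K)\le D\sum_{t\ge0}\max(0,\rho-2-t)\le\rho^2D/2.$$
By Noether's formula,
$$e(\Sigma)\le12(1+h^0(K))-K^2\le(6\rho^2+6\rho+3)D.$$

*Step 2: the Euler characteristic jumps at split lines.* Put $\mu(\lambda)=e(\pi^{-1}\lambda)-(2-2g)$. Let $\lambda$ be unramified, and let $Z=\sum_iZ_i$ be its reduced preimage, with irreducible components $Z_i$. Put $d_i=Z_i\cdot H$. This is a residue degree, or zero if $Z_i$ is contracted. Only contracted curves can be multiple components of $\pi^*\lambda$, so $\sum_id_i=D$ and $K\cdot Z\le K\cdot H$.

Let $\delta$ be the total delta invariant of $Z$. Then
$$2\delta\ge2\sum_{i<j}Z_i\cdot Z_j=Z^2-\sum_iZ_i^2.$$
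The normalization of $Z$ has Euler characteristic $-(K+Z)\cdot Z+2\delta$. Identifying its branches lowers this by at most $\delta$. Since $2g-2=K\cdot H+D$, we obtain $\mu(\lambda)\ge D-Z^2+\delta$. The Hodge index theorem gives $Z^2\le D$ and $Z_i^2\le d_i^2/D$. Therefore
$$2\mu(\lambda)\ge2D-Z^2-\sum_iZ_i^2\ge D-\frac1D\sum_id_i^2.$$
Thus $\mu\ge0$ at unramified lines, and $\mu\ge D/4$ at split lines.

*Step 3: the form.* Take the pencil of lines through a point over which $\pi$ is étale. Blowing up the $D$ preimages of this point gives a fibration over $\mathbb P^1$. Hence the sum of $\mu$ over the pencil is
$$N=e(\Sigma)+D-2(2-2g)\le(6\rho^2+8\rho)D\le6(\rho+1)^2D.$$
The function $\mu$ is constructible and generically zero. Let $\Delta_j$ be the irreducible curves in the dual plane on which its generic value $\mu_j$ is nonzero. Only finitely many lines ramify, so $\mu_j>0$ by Step 2. A general pencil gives $N=\sum_j\mu_j\deg\Delta_j$.

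Now fix an unramified $\lambda$ and take the pencil through a general point of $\lambda$. In the dual plane, this is a general line through the point $\lambda$. It meets $\Delta_j$ in $\deg\Delta_j-\operatorname{mult}_\lambda\Delta_j$ further points, which are distinct and general on $\Delta_j$. At all its remaining points other than $\lambda$, $\mu$ is zero. Subtracting the two pencil sums gives
$$\mu(\lambda)=\sum_j\mu_j\operatorname{mult}_\lambda\Delta_j.$$
An equation of the divisor $\sum_j\mu_j\Delta_j$ is the required form. ∎

### A.6. Proof of Theorem 4.1

After absorbing scales into the source cumulants $\kappa$, the columns for $\mathcal G^+_{c,d}$ are
$$e_Y,\qquad e_{T_i}+z_{ij}e_Y\quad(i\le d,\ j\le c),\qquad a_I=e_I+\sum_i\beta_ie_{T_i}+\tau e_Y.$$
The parameters $z,\beta,\tau,\kappa$ are free, and $\theta=z_{11}$. The model $\mathcal G_{c,d}$ is obtained by setting $\tau=\sum_i\beta_iz_{i1}$. The group $\mathfrak S=S_c^d$ permutes the index $j$ separately for each $i$, acting on both the $z_{ij}$ and their source cumulants. It fixes every observed cumulant of $\mathcal G^+_{c,d}$.

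**Part 1.** The form $w_I^c$ is nonzero only on $a_I$. Among the other columns, the form $w_{T_i}\prod_{j'\ne j}(w_Y-z_{ij'}w_{T_i})$ is nonzero only on column $(i,j)$. So the $c$-th tensor powers are independent, and we may take $r=c$. The variable $T_1$ has no twin other than itself, so $\theta$ has a rational closed form of order $2c+1$.

For the test, use $\langle\Phi\rangle$ with $\Phi$ built from $\mathcal G^+_{c,d}$ and the monomials in Eq. (2) chosen for $\mathcal G_{c,d}$. It is nonzero under $\mathcal G^+_{c,d}$. Under $\mathcal G_{c,d}$ there are strictly fewer nonzero minors, since $\tau-\sum_i\beta_iz_{i1}$ is a minor up to sign. So every term of $\langle\Phi\rangle$ vanishes.

**Parts 2 and 3.** Fix a closed form for $\theta$, or a closed-form test. Let $s\ge1$ be the sum of the orders of all cumulant occurrences in it. It suffices to bound $s$ from below. We may assume that all roots have prime index, since this does not change $s$.

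*Step 1: restriction to a plane.* Substitute $z_{ij}=\alpha_{ij}+\gamma_{ij}\xi$, with new indeterminates $\alpha,\gamma,\xi$. This preserves the algebraic independence of the parameters. Let $\mathfrak S$ also permute the $\alpha_{ij}$ and $\gamma_{ij}$.

Let $\Bbbk$ be the algebraic closure of $\Bbbk_0=\mathbb C(\alpha,\gamma,\beta,\kappa)$. It is isomorphic to $\mathbb C$ as a field, so Lemma A.1 holds over it. Put $\mathcal K_0=\Bbbk(\xi,\tau)$, with algebraic closure $\Omega$. A cumulant of order $k$ is now an $\mathfrak S$-invariant polynomial of degree at most $k$ in $(\xi,\tau)$.

For $\sigma\in\{1,\dots,c\}^d$, define the line
$$\lambda_\sigma:\quad\tau=\sum_i\beta_i\alpha_{i\sigma_i}+\xi\sum_i\beta_i\gamma_{i\sigma_i}.$$
The model $\mathcal G_{c,d}$ is the restriction to $\lambda_{\mathbf1}$, where $\mathbf1=(1,\dots,1)$.

*Step 2: lifting the formula.* Extend restriction to $\lambda_{\mathbf1}$ to a place $\nu:\Omega\to\overline{\Bbbk(\xi)}\cup\{\infty\}$. We evaluate the expression in $\Omega$ so that $\nu$ sends each subexpression to its chosen value under $\mathcal G_{c,d}$. This is possible by induction. Denominators are units at $\nu$, and the $q$-th roots of an element finite at $\nu$ map onto all $q$-th roots of its image.

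Let $f$ be the resulting value. Put $\varphi=f-z_{11}$ for a formula for $\theta$, and $\varphi=f$ for a test. Then $\nu(\varphi)=0$. If some radicand is nonzero but vanishes at $\nu$, replace the expression by the first such radicand in evaluation order, and let $\varphi=f$ be its value. We may thus assume that every radicand is zero or a unit at $\nu$.

List the radicands as $u_1,\dots,u_n$ in evaluation order, with chosen roots $y_i$ satisfying $y_i^{q_i}=u_i$. Put $\mathcal K_i=\mathcal K_{i-1}(y_i)$. Each step is trivial or cyclic of prime degree $q_i$.

*Step 3: symmetry.* Suppose $c\ge5$, and let $\mathcal E=\Bbbk_0(\xi,\tau)$. All subexpression values lie in a solvable Galois extension $\mathcal N$ of the fixed field $\mathcal E^{\mathfrak S}$. The group $A_c^d$ is perfect, so it acts trivially on $\mathcal E\cap\mathcal N$. Each of its elements therefore extends to an automorphism of $\Omega$ that fixes $\mathcal N$ pointwise.

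These automorphisms preserve $\Bbbk$ and every $\mathcal K_i$, fix $f$, and permute the lines $\lambda_\sigma$ transitively. So all these lines have the same ramification indices and residue degrees in each $\mathcal K_i$. For a rational expression, the same holds for every $c\ge2$, using $\mathfrak S$ itself.

It also follows that $\varphi\ne0$. For $\varphi=f-z_{11}$, the reason is that $f$ is fixed and $z_{11}$ is not. For a test it holds by definition, and for a radicand by its choice.

*Step 4: heights.* For $u$ in an extension of $\mathcal K_0$ of degree $D$, take its divisor of poles on the normalization of the plane and push it forward to the plane. Let $h(u)$ be the degree of the result divided by $D$. This is the Weil height (Lang, 1983, Chapter 3). It does not depend on the extension, and zeros may be used in place of poles.

The height of a polynomial is its degree. The height of a sum, product, quotient or determinant is at most the sum of the heights of its arguments. A $q$-th root divides height by $q$. A cumulant occurrence of order $k$ thus contributes at most $k,k/2,k/4,\dots$ to the successive radicands that enclose it. Hence
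$$h(\varphi)\le s+1,\qquad\sum_ih(u_i)\le2s.\tag{6}$$

*Step 5: the inert case.* Suppose $\lambda_{\mathbf1}$ is inert in $\mathcal K_n$, meaning that it has one place above it, of full residue degree. This always holds for a rational expression. The function $\varphi$ vanishes at this place. Apply the symmetries that act trivially on the block $i=1$. They fix $\varphi$, so $\varphi$ vanishes at the unique place above each of the $c^{d-1}$ lines with $\sigma_1=1$. Each such line contributes at least $1$ to $h(\varphi)$. By Eq. (6),
$$s\ge c^{d-1}-1.$$
This proves Part 2, and Part 3 in this case.

*Step 6: the split case.* Otherwise, take the first $i$ for which $\lambda_{\mathbf1}$ is not inert in $\mathcal K_i$. The radicand $u_i$ is a unit at the unique place of $\mathcal K_{i-1}$ above the line, so that place is unramified in $\mathcal K_i$. The step is cyclic of prime degree, so the place splits completely. Put $D=[\mathcal K_i:\mathcal K_0]$. Every place above $\lambda_{\mathbf1}$ has residue degree $D/q_i\le D/2$. By Step 3, all the lines $\lambda_\sigma$ are split.

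On the curve of $\mathcal K_{j-1}$ above a general line, a nonzero $u_j$ has at most $2[\mathcal K_{j-1}:\mathcal K_0]\,h(u_j)$ zeros and poles. Only these points can ramify at step $j$. By the Riemann–Hurwitz formula, this step increases the parameter $\rho$ of Lemma A.1 by at most $2h(u_j)$. Initially $\rho=0$, so Eq. (6) gives $\rho\le4s$.

Lemma A.1 now provides a nonzero bivariate polynomial of degree at most $N=6(4s+1)^2D$ that vanishes to order at least $D/4$ at all the points
$$\Big(\sum_i\beta_i\alpha_{i\sigma_i},\ \sum_i\beta_i\gamma_{i\sigma_i}\Big).$$
The existence of such a polynomial means that a homogeneous linear system, with entries polynomial in $\alpha,\beta,\gamma$, has a nonzero solution. This remains true under every specialization of these indeterminates.

Let $l=\lfloor d/2\rfloor$. Set every $\beta_i=1$, set $\alpha_{ij}=\gamma_{l+i,j}=(j-1)c^{i-1}$ for $i\le l$, and set the other $\alpha$ and $\gamma$ to zero. The points then fill the grid $\{0,\dots,c^l-1\}^2$. The vanishing orders of a nonzero polynomial of degree at most $N$ on a grid $Q\times Q$ sum to at most $N|Q|$ (Dvir et al., 2013). Hence
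$$\frac D4\,c^{l}\le6(4s+1)^2D.$$
The degree $D$ cancels. Using $4s+1\le5s$ and $l\ge(d-1)/2$, we get $s\ge c^{(d-1)/4}/25$. ∎

### A.7. Proof of Proposition 4.2

Run the program on the cumulants of $\mathcal G^+_{2,d}$ in the variables $z,\beta,\tau,\kappa$, keeping numerators and denominators separately. This computes $\mathfrak S$-invariant integer polynomials $P$ and $Q\ne0$ by $(t+d)^{O(1)}$ ring operations. The polynomial $P-z_{11}Q$ is nonzero, because $z_{11}$ is not invariant. By symmetry, it vanishes at the $2^{d-1}$ values $\tau=\sum_i\beta_iz_{i\sigma_i}$ with $\sigma_1=1$.

For some $n=(t+d)^{O(1)}$, this polynomial and the differences of these values have degree below $2^n$ and absolute coefficient sum below $2^{2^n}$. Among the variables that occur, replace the $i$-th one other than $\tau$ by $2^{2^{in}}$, computed by repeated squaring. Distinct monomials in these variables become distinct powers of $2^{2^n}$. So no nonzero integer polynomial obeying the two bounds becomes zero.

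We obtain a nonzero polynomial in $\tau$ with at least $2^{d-1}$ integer roots, computed by $(t+d)^{O(1)}$ ring operations. The conjecture gives $t=2^{\Omega(d)}$. ∎
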